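# Bellman Completeness Provably Suffices for Exploration with One Network per Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for actor-critic and Q-learning with deep neural networks rest on two assumptions. The first is that the critic class is closed under the Bellman operator. The second is that exploration is easy, as measured by a concentrability coefficient, a Bellman rank, or an eluder dimension. Known exponential lower bounds suggest that the second assumption cannot be dropped. We prove that it can be dropped when the critic has a separate network for each action. With $A$ actions and ReLU networks of depth $D$ with $W$ parameters each, Bellman completeness alone yields an $\varepsilon$-globally optimal policy from $\tilde O(A^8(WD)^5(1-\gamma)^{-2}\varepsilon^{-2})$ online episodes. The networks need not be wide or close to their initialization. The result extends to every class that is closed under shifting and negating the output. Among such classes with metric entropy of order $\alpha^{-q}$, the worst-case sample complexity is polynomial for $q<1$ and exponential for $q=1$. These guarantees are statistical: our algorithm is not computationally efficient.

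## 1 Introduction

Reinforcement learning (RL) asks an agent to act well in an unknown Markov decision process (MDP), using only the trajectories that it collects. Actor-critic (Konda and Tsitsiklis, 2000) and Q-learning approach this task by fitting a critic to one-step Bellman targets and deriving a policy from it. In their most successful applications, the critic is a deep neural network (Mnih et al., 2015).

The theory of these methods makes two kinds of assumptions. The first, *Bellman completeness*, requires the Bellman backup of a critic to be close to another critic. The second concerns exploration. For example, Fu, Yang and Wang (2020) prove global optimality for single-timescale actor-critic with overparameterized deep networks. They assume both completeness and bounded concentrability coefficients, so that every iterate already visits the states that matter to the optimal policy. Algorithms that explore on their own replace concentrability by a parameter such as the eluder dimension. That parameter is exponentially large even for a single ReLU unit (Dong et al., 2021).

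This leaves a basic question.

> *Is Bellman completeness enough to find a globally optimal policy from polynomially many episodes when the critic is a deep neural network?*

For general critic classes the answer is no. Hide a reward at one leaf of an $A$-ary tree, and let the critics be indicators of paths. This class is complete and has small entropy, yet finding the leaf takes exponentially many episodes (Krishnamurthy et al., 2016; Jiang et al., 2017; Chen and Jiang, 2019).

We show that the answer is yes when the critic has one network per action. This product form is the one used in classical analyses of fitted policy iteration and deep Q-learning (Antos et al., 2008; Farahmand et al., 2016; Fan et al., 2020), all of which assume concentrability as well.

The reason is that the Bellman operator takes the maximum of $A$ independently chosen networks, and completeness compresses the backup of this maximum into one network. Repeating this step runs a tournament: $j$ backups merge $A^j$ functions. Suppose that many errors of the critic could be hidden in separate parts of the MDP. The tournament would then produce a distinct network for each subset of these errors, which a class of small entropy cannot accommodate. The tournament needs only logarithmically many steps, and uniformly random actions cover that many steps at polynomial cost.

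**Contribution.** We prove three results.

1. For critics with one network per action, completeness alone gives polynomial sample complexity in online RL, with the optimal $\varepsilon^{-2}$ rate for deep networks. It also implies the existence of a data distribution with a concentrability property.
2. We locate the boundary of this phenomenon. It holds for entropy exponents below one and fails at exponent one.
3. If the actions share parameters but maxima of $k$ networks can be backed up, the exponent of the model size in the sample complexity is $\Theta(\log A/\log k)$. The classical lower bound is the case $k=1$, and our main theorem is the case $k=A$.

**Related Work.** Fu et al. (2020) obtain a sample complexity of $\tilde O(\varepsilon^{-14})$ for on-policy deep actor-critic. Their network takes the state-action pair as input and stays near its initialization. Their method uses gradient steps, which ours does not. Later work on actor-critic attains the $\varepsilon^{-2}$ rate with a single loop (Hamza and Chen, 2026), and adds exploration under structural conditions (Tan et al., 2025; Huang et al., 2026).

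The closest works study online RL with general critic classes. Their bounds depend on the Bellman rank (Jiang et al., 2017), the Bellman eluder dimension (Jin et al., 2021), or coverability (Xie et al., 2023), in addition to the size of the class. Wang et al. (2020) assume that the class contains the backup of *every* bounded function, and their bound still depends on the eluder dimension. We back up only the critics themselves, and our bound has no structural parameter. For neural critics, existing results depend on the information gain of a kernel (Yang et al., 2020), use special architectures or a simulator (Huang et al., 2021), or are exponential in the horizon in the worst case (Liu et al., 2022). Polynomial-time algorithms are known for sparse linear MDPs (Golowich et al., 2024) and under linear completeness (Golowich and Moitra, 2024; Fan, 2026).

Several of our tools are borrowed. The critic test is the loss of Antos et al. (2008), used as in Jin et al. (2021). The algorithm combines halving (Littlestone, 1988) with the decoupling view of posterior sampling (Zhang, 2022). A suffix of several uniform actions appears in Efroni et al. (2022). Lemma 5.3 adapts the bound on disagreement coefficients by star numbers (Hanneke and Yang, 2015; Foster et al., 2021). The counting in Lemma 5.2 is familiar from intersection-closed concept classes (Helmbold et al., 1990). To our knowledge, the tournament that extracts this structure from Bellman completeness is new.

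**Roadmap.** §2 describes the setting, §3 the algorithm, and §4 the results. §5 outlines the main proof. The appendices contain all proofs.

**Notation.** We write $x_+=\max\{x,0\}$ and $[x]=\min\{x_+,1\}$. For a distribution $\mu$, let $\mu(f)=\int f\,d\mu$ and $\|f\|_\mu=\mu(f^2)^{1/2}$. A function is *within $\zeta$* of a class if some member of the class is at sup-norm distance at most $\zeta$ from it. An *$\alpha$-net* of a class is a subset such that every member is within $\alpha$ of that subset. The notation $\tilde O$ hides polylogarithmic factors.

## 2 Background

### 2.1 Discounted MDP

The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$ of size $A\ge2$, a transition kernel $P$, an initial distribution $\nu_0$, and a discount factor $\gamma\in(0,1)$. Observed rewards lie in $[0,1]$ and have mean $r(s,a)$. Let $H=(1-\gamma)^{-1}$. The value of a policy is
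$$J(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad J^*=\sup_\pi J(\pi).$$
Let $\nu_\pi$ and $\varrho_\pi$ be the laws of $s_t$ and $(s_t,a_t)$ under $\pi$, where $t$ is drawn independently with $\Pr(t=j)=(1-\gamma)\gamma^j$.

For bounded functions $V$ on $\mathcal S$ and $Q$ on $\mathcal S\times\mathcal A$, define
$$(\mathbb P_aV)(s)=\mathbb E_{s'\sim P(\cdot\mid s,a)}V(s'),\qquad \mathbb T_aV=(1-\gamma)r(\cdot,a)+\gamma\mathbb P_aV,\qquad (\mathbb TQ)(\cdot,a)=\mathbb T_a\max_bQ(\cdot,b).$$
The operator $\mathbb T$ is a $\gamma$-contraction in sup-norm, with fixed point $Q^*$.

The learner interacts in episodes. Each episode starts from $s_0\sim\nu_0$, and the learner chooses when to end it. There is no simulator.

### 2.2 Actors and Critics

A critic is a function $Q:\mathcal S\times\mathcal A\to[0,1]$. Its actor $\pi_Q$ is the greedy policy, with ties broken in a fixed order. Its predicted value is $J_Q=\nu_0(\max_aQ(\cdot,a))$, so that $J_{Q^*}=J^*$. Telescoping along a trajectory of $\pi_Q$ gives
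$$J_Q-J(\pi_Q)=H\cdot\varrho_{\pi_Q}(Q-\mathbb TQ).\tag{2.1}$$

We call a nonempty class $\mathcal U$ of measurable functions $\mathcal S\to\mathbb R$ *symmetric* if $c+u$ and $c-u$ belong to $\mathcal U$ whenever $u\in\mathcal U$ and $c\in\mathbb R$. For a network, these operations change the output bias and the sign of the last layer. Given such a class, define
$$\mathcal G=\{[u]:u\in\mathcal U\},\qquad \mathcal G^{\mathcal A}=\{Q: Q(\cdot,a)\in\mathcal G\text{ for every }a\in\mathcal A\}.$$
We call the members of $\mathcal G$ *heads*. If $g=[u]$ is a head, then so is $1-g=[1-u]$.

Let $\mathrm{Ent}(\alpha)$ be the base-two logarithm of the size of a smallest $\alpha$-net of $\mathcal G$. We assume that it is finite for all $\alpha>0$, and state all entropy bounds for $\alpha\in(0,1]$. Unless stated otherwise, the critic class is $\mathcal F=\mathcal G^{\mathcal A}$.

## 3 Algorithms

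### 3.1 General Function Approximation

Fix $\varepsilon,\delta\in(0,1)$. Let $k=A$; other values of $k$ appear only in Theorem 4.7. Define
$$\alpha_j=\frac{\varepsilon^2}{640H^2A^{j+1}},\qquad \ell=\min\{j\ge1:\mathrm{Ent}(\alpha_j)<k^{j-1}\}.\tag{3.1}$$
Provided that $\ell$ is finite, set
$$\alpha=\alpha_\ell,\qquad L=\lceil\log_2(1/\alpha)\rceil,\qquad \eta=\frac{\varepsilon}{500H\sqrt{LA^{3\ell}}}.\tag{3.2}$$
Let $\mathcal F_0$ be a smallest $\eta/(4H)$-net of $\mathcal F$. For any $\mathcal F\subseteq\mathcal G^{\mathcal A}$, we have $\log_2|\mathcal F_0|\le A\cdot\mathrm{Ent}(\eta/(8H))$.

For a target value $v$, the algorithm maintains a set $\mathcal C\subseteq\mathcal F_0$. Initially, this set contains the critics whose estimated prediction is at least $v$. Two updates then alternate.

**Actor Update.** The actor is the uniform mixture of the policies $(\pi_Q)_{Q\in\mathcal C}$. Each episode first reaches a state $s$ in one of two equally likely ways:

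- Draw a policy from the mixture and follow it for $t$ steps, where $\Pr(t=j)=(1-\gamma)\gamma^j$. Then take $\ell$ uniform actions.
- Take $t$ uniform actions, where $t$ is uniform on $\{0,\dots,\ell-1\}$.

The episode then takes one more uniform action $a$ and records $(s,a,r,s')$. Its expected length is at most $H+\ell$. We call the law of $(s,a)$ the *probing distribution* of the list of policies.

**Critic Update.** Given $N$ fresh records, define
$$\widehat{\mathcal L}(Q',Q)=\frac1N\sum_{i=1}^N\Big(Q'(s_i,a_i)-(1-\gamma)r_i-\gamma\max_bQ(s_i',b)\Big)^2.$$
We keep the critics that fit their own one-step targets almost as well as any other critic does:
$$\mathcal C'=\Big\{Q\in\mathcal C:\ \widehat{\mathcal L}(Q,Q)-\min_{Q'\in\mathcal F_0}\widehat{\mathcal L}(Q',Q)\le4\eta^2\Big\}.\tag{3.3}$$
If more than half of $\mathcal C$ survives, we accept $v$. Otherwise we repeat with $\mathcal C'$, and we reject $v$ when no critic remains. Bisection over $v$ completes the method, which is given as Algorithm 1 in §A.

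### 3.2 Deep Neural Network Approximation

Let $\mathcal S\subseteq[-1,1]^d$, and consider the ReLU networks
$$x^{(0)}=s,\qquad x^{(h)}=(M_hx^{(h-1)}+b_h)_+\quad(1\le h\le D),\qquad u(s)=M_{D+1}x^{(D)}+b.$$
The architecture is fixed and has $W$ parameters. The output bias $b$ is unrestricted, and all other parameters have magnitude at most $B\ge1$. This class is symmetric.

Induction over the layers gives $|u-b|\le(WB)^{D+1}$. It also shows that changing every parameter by at most $\xi$ changes $u$ by at most $(D+2)(WB)^{D+1}\xi$. After clipping, only biases with $|b|\le(WB)^{D+1}+1$ matter. A grid on the parameters therefore gives
$$\mathrm{Ent}(\alpha)\le p\log_2(2/\alpha)\quad\text{for all }\alpha\in(0,1],\tag{3.4}$$
with $p=O(WD\log(WB))$.

## 4 Theoretical Results

We make one assumption on the MDP.

**Assumption 4.1 (Bellman Completeness).** For every $Q\in\mathcal F$, the function $\mathbb TQ$ is within $\zeta$ of $\mathcal F$.

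Closure under the evaluation operator of every policy, as assumed for deep critics by Fu et al. (2020), implies Assumption 4.1 by taking the greedy policy. Assumption 4.1 does not bound density ratios between policies. For instance, appending the action history to the state, with heads that ignore it, preserves the assumption and makes different action sequences visit disjoint states.

**Theorem 4.2.** Let $\mathcal U$ be symmetric and $\mathcal F=\mathcal G^{\mathcal A}$. Suppose that $\ell$ in (3.1) is finite and that Assumption 4.1 holds with
$$\zeta\le\min\{\alpha/\ell,\ \eta/(4H)\}.\tag{4.1}$$
With probability at least $1-\delta$, Algorithm 1 returns a policy $\widehat\pi$ with $J^*-J(\widehat\pi)\le\varepsilon$. The number of episodes is
$$\tilde O\big(H^2A^{3\ell}\,\varepsilon^{-2}\log^2|\mathcal F_0|\big).$$

*Proof.* An outline is in §5, and the full proof is in §B.1. ∎

By (3.1), the factor $A^\ell$ is determined by the entropy of the class and does not depend on the dynamics.

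**Corollary 4.3.** Let $\mathcal U$ be symmetric, let $\mathcal F=\mathcal G^{\mathcal A}$, and suppose that Assumption 4.1 holds.

(i) If (3.4) holds, as it does for deep ReLU networks, then
$$\tilde O\big(A^8p^5H^2\varepsilon^{-2}\big)$$
episodes suffice, provided that $\zeta\le\varepsilon^2/\tilde O(H^2A^3p^{3/2})$.

(ii) If $\zeta=0$ and $\mathrm{Ent}(\alpha)\le C\alpha^{-q}$ for some $C\ge1$ and $q\in(0,1)$, then $(CAH/\varepsilon)^{O(1/(1-q))}\log(2/\delta)$ episodes suffice.

*Proof.* See §B.2. ∎

The rate $\varepsilon^{-2}$ in (i) cannot be improved even for a two-armed bandit. We have not optimized the other exponents.

The same argument shows that a form of concentrability is a consequence of completeness.

**Theorem 4.4.** Under the conditions of Theorem 4.2, let $\mathcal F'\subseteq\mathcal F$ be finite and nonempty. There is a mixture $\mu$ of probing distributions such that, for all $Q,Q'\in\mathcal F'$,
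$$\|Q-Q'\|_\mu\le\frac{5\eta}{\sqrt{2\log_2|\mathcal F'|+1}}\quad\Longrightarrow\quad\sup_\pi\varrho_\pi(|Q-Q'|)\le\frac{2\varepsilon}H .$$

*Proof.* See §B.3. ∎

Thus one data distribution controls the errors of the critics under every policy. For general complete classes, no data distribution permits polynomial sample complexity (Chen and Jiang, 2019).

We next show that both parts of Corollary 4.3 need restrictions of the kind stated. Call a family of MDPs with integer $H\ge2$ *hard* if every algorithm that returns a $1/16$-optimal policy with probability at least $1/2$ on each member needs at least $A^{H-1}/2-1$ episodes.

**Theorem 4.5.** For all integers $A,H\ge2$, there is a hard family with the following properties.

(i) There is a symmetric class with $\mathrm{Ent}(\alpha)=O(\alpha^{-1}H^2A\log A)$ for which every member satisfies Assumption 4.1 with $\mathcal F=\mathcal G^{\mathcal A}$ and $\zeta=0$.

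(ii) For each $\zeta\in(0,1)$, there is a symmetric class satisfying (3.4) with $p=O(\zeta^{-1}H^2A\log A)$ for which every member satisfies Assumption 4.1 with $\mathcal F=\mathcal G^{\mathcal A}$ and error $\zeta$.

*Proof.* See §B.4. ∎

Part (i) shows that the threshold $q=1$ is exact. Part (ii) shows that the tolerated Bellman error must decrease polynomially with the model size, as it must for linear critics (Du et al., 2020).

Finally, we allow the actions to share parameters, so that $\mathcal F$ is any nonempty subset of $\mathcal G^{\mathcal A}$. What matters then is how many heads can be backed up together.

**Assumption 4.6 ($k$-Fold Completeness).** For all $g_1,\dots,g_k\in\mathcal G$ and $a\in\mathcal A$, the function $\mathbb T_a\max_{i\le k}g_i$ is within $\zeta$ of $\mathcal G$.

For $\mathcal F=\mathcal G^{\mathcal A}$, Assumption 4.1 is exactly Assumption 4.6 with $k=A$. Our upper bound also holds with the minimum in place of the maximum. The minimum of two networks is the target used by twin critics (Fujimoto et al., 2018).

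**Theorem 4.7.** (i) Let $\mathcal U$ be symmetric, $\mathcal F\subseteq\mathcal G^{\mathcal A}$, and $2\le k\le A$. Suppose that $\ell$ is finite and that Assumptions 4.1 and 4.6 hold with (4.1). Then the conclusion of Theorem 4.2 holds. Under (3.4), the number of episodes is
$$\tilde O\big(A^8\,\tilde p^{\,2+3\log_kA}\,H^2\varepsilon^{-2}\big),\qquad \tilde p=O\big(p\log^2(pAH/\varepsilon)\big).$$

(ii) For all integers $A,H\ge2$ and $1\le k\le A$, there are a hard family, a symmetric class, and a class $\mathcal F\subseteq\mathcal G^{\mathcal A}$ that satisfy both assumptions with $\zeta=0$ and satisfy (3.4) with $p=O(k^{H-1}H^2\log A)$.

*Proof.* See §B.1 and §B.2 for (i), and §B.5 for (ii). ∎

For $k\ge2$ we have $A^{H-1}=(k^{H-1})^{\log_kA}$, so the exponent of $p$ in (i) is optimal up to a constant factor. For a fixed number of actions, the sample complexity is exponential at $k=1$ and already polynomial at $k=2$.

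Two limitations remain. Algorithm 1 enumerates $\mathcal F_0$, so its running time is exponential in general. We also do not know whether Theorem 4.2 holds for classes that are not symmetric.

## 5 Proof Sketch of Theorem 4.2

Throughout this section, Assumptions 4.1 and 4.6 and condition (4.1) hold for some $2\le k\le A$. Part 1 derives a property of the MDP from completeness, and Part 2 uses it to analyze the algorithm. The lemmas are proved in §C.

**Part 1.** We want to control differences of heads, but such a difference need not be a head. We therefore decompose it into simpler functions. For $u,u'\in\mathcal U$ and $c\in(0,1)$, define the *tent*
$$\Lambda_{u,u',c}=\big[\min\{u-c,\ c-u'\}\big].$$
The zero function is a tent, obtained by taking $u=u'$. With $g=[u]$ and $g'=[u']$, we verify in §C.1 that
$$\tfrac14(g-g')_+^2\le\int_0^1\Lambda_{u,u',c}\,dc\le(g-g')_+^2,\tag{5.1}$$
$$1-\Lambda_{u,u',c}=\max\big\{[1+c-u],\ [1-c+u']\big\}.\tag{5.2}$$
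By (5.1), a squared error is comparable to an average of tents. By (5.2), completeness applies to each tent.

For an action sequence $\mathbf a=(a_1,\dots,a_j)$, write $\mathbb R_{\mathbf a}=\gamma^j\mathbb P_{a_1}\cdots\mathbb P_{a_j}$.

**Lemma 5.1 (Tournament).** For every $j\ge1$ and $\mathbf a\in\mathcal A^j$, there is a function $o_{\mathbf a}$ with the following property. For every list $(\Lambda_i)$ of at most $k^{j-1}$ tents, there is a function $U\ge0$ such that $o_{\mathbf a}+U$ is within $j\zeta$ of $\mathcal G$ and
$$\max_i\mathbb R_{\mathbf a}\Lambda_i\le U\le\sum_i\mathbb R_{\mathbf a}\Lambda_i.$$

**Interpretation of $U$.** The function $U$ acts as a union. It is large where one backed-up tent is large, and small where their sum is small. The offset $o_{\mathbf a}$ collects the reward terms and does not depend on the list. Counting these unions gives the next lemma.

**Lemma 5.2.** Let $n=k^{\ell-1}$, $\mathbf a\in\mathcal A^\ell$, and $\theta\ge10\alpha$. There are no states $s_1,\dots,s_n$ and tents $\Lambda_1,\dots,\Lambda_n$ such that, for every $i$,
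$$\mathbb R_{\mathbf a}\Lambda_i(s_i)\ge\theta,\qquad \sum_{j\ne i}\mathbb R_{\mathbf a}\Lambda_j(s_i)\le\theta/2 .$$

Random sampling turns this statement into a maximal inequality.

**Lemma 5.3.** Let $\nu$ be a distribution on $\mathcal S$, and fix a countable set of tents. There is a measurable $w:\mathcal S\to[0,\infty]$ with $\nu(\sqrt w)\le8\sqrt{LA^{2\ell-1}}$ such that
$$\mathbb R_{\mathbf a}\Lambda(s)\le w(s)\,\nu(\mathbb R_{\mathbf a}\Lambda)+10\alpha\tag{5.3}$$
for every tent $\Lambda$ in the set, every $\mathbf a\in\mathcal A^\ell$, and every $s$ with $w(s)<\infty$.

**Interpretation of $w$.** The function $w$ takes the place of the density ratio in a concentrability assumption. It compares the error seen from one state with the average error under $\nu$. Here its size is bounded for every $\nu$ as a consequence of completeness.

**Part 2.** The algorithm measures errors under a mixture of policies, whereas (2.1) involves the error of each critic under its own actor. The maximal inequality connects the two.

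**Lemma 5.4 (Decoupling).** Let $\mathcal I$ be a finite nonempty set. For each $i\in\mathcal I$, let $\pi_i$ be a policy and let $e_i=(Q_i-Q_i')_+$ with $Q_i,Q_i'\in\mathcal F$. Let $\mu$ be the probing distribution of $(\pi_i)_{i\in\mathcal I}$. Suppose that $\mathcal I'\subseteq\mathcal I$ satisfies $|\mathcal I'|\ge|\mathcal I|/2$, and that $\|e_i\|_\mu\le5\eta$ for all $i\in\mathcal I'$. Then
$$\frac1{|\mathcal I'|}\sum_{i\in\mathcal I'}\varrho_{\pi_i}(e_i)\le\frac{0.73\,\varepsilon}{H}.$$

It remains to control the statistical error. By Assumption 4.1 and (4.1), each $Q\in\mathcal F_0$ has an approximate backup $Q^+\in\mathcal F_0$ with
$$\|Q^+-\mathbb TQ\|_\infty\le\eta/(2H).\tag{5.4}$$
Let $Q^\circ$ be a member of $\mathcal F_0$ closest to $Q^*$ in sup-norm. Let $\widehat J_Q$ be the estimate of $J_Q$ computed in Algorithm 1.

**Lemma 5.5.** We have $\|Q^\circ-Q^*\|_\infty\le\eta/2$. Moreover, the following hold together with probability at least $1-\delta$.

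(i) $|\widehat J_Q-J_Q|\le\eta$ for all $Q\in\mathcal F_0$.

(ii) The update (3.3) never removes $Q^\circ$.

(iii) In every iteration, each $Q\in\mathcal C'$ satisfies $\|Q-Q^+\|_\mu\le5\eta$, where $\mu$ is the probing distribution of that iteration.

Each iteration therefore either removes half of the critics or certifies that the survivors nearly attain their predictions on average. This gives Theorem 4.2.

## References

- Antos, A., Szepesvári, C. and Munos, R. (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*.
- Chen, J. and Jiang, N. (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.
- Dong, K., Yang, J. and Ma, T. (2021). Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*.
- Du, S., Kakade, S., Wang, R. and Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
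- Efroni, Y., Jin, C., Krishnamurthy, A. and Miryoosefi, S. (2022). Provable reinforcement learning with a short-term memory. *ICML*.
- Fan, C. (2026). Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768.
- Fan, J., Wang, Z., Xie, Y. and Yang, Z. (2020). A theoretical analysis of deep Q-learning. *L4DC*.
- Farahmand, A., Ghavamzadeh, M., Szepesvári, C. and Mannor, S. (2016). Regularized policy iteration with nonparametric function spaces. *JMLR*.
- Foster, D., Rakhlin, A., Simchi-Levi, D. and Xu, Y. (2021). Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*.
- Fu, Z., Yang, Z. and Wang, Z. (2020). Single-timescale actor-critic provably finds globally optimal policy. arXiv:2008.00483.
- Fujimoto, S., van Hoof, H. and Meger, D. (2018). Addressing function approximation error in actor-critic methods. *ICML*.
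- Golowich, N. and Moitra, A. (2024). Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. arXiv:2406.11640.
- Golowich, N., Moitra, A. and Rohatgi, D. (2024). Exploring and learning in sparse linear MDPs without computationally intractable oracles. *STOC*.
- Hamza, I. and Chen, Z. (2026). Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.
- Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *JMLR*.
- Helmbold, D., Sloan, R. and Warmuth, M. (1990). Learning nested differences of intersection-closed concept classes. *Machine Learning*.
- Huang, B., Huang, K., Kakade, S., Lee, J., Lei, Q., Wang, R. and Yang, J. (2021). Going beyond linear RL: Sample efficient neural function approximation. arXiv:2107.06466.
- Huang, R., Li, D., Liang, Y. and Yang, J. (2026). Breaking the computational barrier: Provably efficient actor-critic for low-rank MDPs. arXiv:2605.01242.
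- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J. and Schapire, R. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- Jin, C., Liu, Q. and Miryoosefi, S. (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. arXiv:2102.00815.
- Konda, V. and Tsitsiklis, J. (2000). Actor-critic algorithms. *NeurIPS*.
- Krishnamurthy, A., Agarwal, A. and Langford, J. (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
- Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*.
- Liu, F., Viano, L. and Cevher, V. (2022). Understanding deep neural function approximation in reinforcement learning via $\epsilon$-greedy exploration. *NeurIPS*.
- Mnih, V. et al. (2015). Human-level control through deep reinforcement learning. *Nature*.
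- Tan, K., Fan, W. and Wei, Y. (2025). Actor-critics can achieve optimal sample efficiency. arXiv:2505.03710.
- Wang, R., Salakhutdinov, R. and Yang, L. (2020). Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. arXiv:2005.10804.
- Xie, T., Foster, D., Bai, Y., Jiang, N. and Kakade, S. (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Yang, Z., Jin, C., Wang, Z., Wang, M. and Jordan, M. (2020). On function approximation in reinforcement learning: Optimism in the face of large state spaces. arXiv:2011.04622.
- Zhang, T. (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*.

## A Details of Algorithms

In addition to (3.1) and (3.2), set
$$I=\lceil\log_2(4/\varepsilon)\rceil,\qquad K=I(\log_2|\mathcal F_0|+1),\qquad \iota=\ln\frac{2(K+1)|\mathcal F_0|^2}{\delta},\qquad N=\lceil6\iota/\eta^2\rceil .$$

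**Algorithm 1.**

1. Draw $N$ initial states. For each $Q\in\mathcal F_0$, let $\widehat J_Q$ be the average of $\max_aQ(s,a)$ over these states.
2. Set $v_-=0$ and $v_+=1$, and let $\widehat\pi$ be any policy.
3. Repeat the following $I$ times.
   - (a) Set $v=(v_-+v_+)/2$ and $\mathcal C=\{Q\in\mathcal F_0:\widehat J_Q\ge v\}$.
   - (b) If $\mathcal C$ is empty, *reject*: set $v_+=v$ and end this repetition.
   - (c) Collect $N$ records from the probing distribution of $(\pi_Q)_{Q\in\mathcal C}$, and compute $\mathcal C'$ by (3.3).
   - (d) If $|\mathcal C'|\le|\mathcal C|/2$, set $\mathcal C=\mathcal C'$ and return to (b).
   - (e) Otherwise, *accept*: set $v_-=v$. Let $\widehat\pi$ be the policy that draws $Q$ uniformly from $\mathcal C'$ at the start of an episode and follows $\pi_Q$.
4. Return $\widehat\pi$.

We call each execution of step (c) an iteration.

## B Proofs of Theorems

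### B.1 Proof of Theorem 4.2

Assumption 4.6 holds with $k=A$, so the lemmas of §5 apply. The argument uses only those lemmas, so it also proves the first claim of Theorem 4.7(i).

**Part 1.** Each return to step (b) at least halves $\mathcal C$. Hence each repetition has at most $\log_2|\mathcal F_0|+1$ iterations, and there are at most $K$ in total. The number of episodes is at most $(K+1)N$, which is the stated bound by (3.2).

**Part 2.** Work on the event of Lemma 5.5. Suppose that $v$ is rejected. Since $Q^\circ$ is never removed, it was not in the initial set. Thus $\widehat J_{Q^\circ}<v$, and
$$J^*\le J_{Q^\circ}+\eta/2\le v+3\eta/2 .$$

Suppose instead that $v$ is accepted. By (2.1) and (5.4), every $Q\in\mathcal C'$ satisfies
$$J_Q-J(\pi_Q)\le H\cdot\varrho_{\pi_Q}\big((Q-Q^+)_+\big)+\eta/2 .$$
Lemma 5.5(iii) allows us to apply Lemma 5.4 with $\mathcal I=\mathcal C$ and $\mathcal I'=\mathcal C'$. Averaging over $\mathcal C'$ and using $J_Q\ge v-\eta$ gives
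$$J(\widehat\pi)\ge v-0.73\varepsilon-3\eta/2 .$$

Consequently, the bounds $J^*\le v_++3\eta/2$ and $J(\widehat\pi)\ge v_--0.73\varepsilon-3\eta/2$ hold after every repetition. They also hold initially. At the end, $v_+-v_-\le\varepsilon/4$. Since $\eta\le\varepsilon/500$,
$$J^*-J(\widehat\pi)\le0.98\varepsilon+3\eta\le\varepsilon .\qquad∎$$

### B.2 Proof of Corollary 4.3

Suppose that (3.4) holds, and let $2\le k\le A$. The bound on $\mathrm{Ent}(\alpha_j)$ grows linearly in $j$, so $\ell$ is finite. If $\ell\ge2$, its minimality gives
$$k^{\ell-2}\le p\big(\ell\log_2A+\log_2(1280H^2/\varepsilon^2)\big).$$
This forces $\ell=O(\log(pAH/\varepsilon))$. The right-hand side is then at most $\tilde p=O(p\log^2(pAH/\varepsilon))$. Therefore
$$A^\ell\le A^2\,\tilde p^{\,\log_kA},\qquad \log|\mathcal F_0|=\tilde O(Ap).$$
Substitution into Theorem 4.2 gives the episode bound in Theorem 4.7(i). Taking $k=A$ gives the bound in Corollary 4.3(i). In that case, the two terms in (4.1) are at least $\varepsilon^2/\tilde O(H^2A^3p)$ and $\varepsilon/\tilde O(H^2A^3p^{3/2})$, which gives the stated tolerance.

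For (ii), the inequality in (3.1) holds as soon as $A^{(1-q)j}>640CA^2H^2/\varepsilon^2$. Hence
$$A^\ell\le A\,(640CA^2H^2/\varepsilon^2)^{1/(1-q)}.$$
Both $1/\eta$ and $\log_2|\mathcal F_0|\le8ACH/\eta$ are polynomial in this quantity. ∎

### B.3 Proof of Theorem 4.4

Call an ordered pair $(Q,Q')$ from $\mathcal F'$ *bad* if $\varrho_\pi((Q-Q')_+)>\varepsilon/H$ for some policy $\pi$. Attach one such policy to each bad pair. If there are no bad pairs, any probing distribution works.

Otherwise, let $\mathcal I_1$ be the set of bad pairs. Given a nonempty $\mathcal I_j$, let $\mu_j$ be the probing distribution of its attached policies. Let $\mathcal I_{j+1}$ consist of the pairs in $\mathcal I_j$ with $\|(Q-Q')_+\|_{\mu_j}\le5\eta$. Every pair in $\mathcal I_{j+1}$ is bad, so Lemma 5.4 forces $|\mathcal I_{j+1}|<|\mathcal I_j|/2$. Thus $\mathcal I_{m+1}$ is empty for some $m\le2\log_2|\mathcal F'|+1$.

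Let $\mu=m^{-1}\sum_{j\le m}\mu_j$. A pair that satisfies the hypothesis of the theorem has $\|Q-Q'\|_{\mu_j}\le5\eta$ for every $j$. If it were bad in either order, it would belong to $\mathcal I_{m+1}$. Hence neither order is bad, and adding the two bounds proves the claim. ∎

### B.4 Proof of Theorem 4.5

**The family.** Identify $\mathcal A$ with $\mathbb Z_A$. For $0\le h\le H-1$, level $h$ consists of the states $(x,z)$ with $x\in\mathbb Z_A^h$ and $z\in\mathbb Z_A$. There are also two absorbing states $\top$ and $\bot$. The reward is $1$ at $\top$ and $0$ elsewhere.

An episode starts at $(\emptyset,z)$ with $z$ uniform. Below level $H-1$, action $a$ moves $(x,z)$ to $(x',z')$, where $x'$ is $x$ with the symbol $a+z$ appended and $z'$ is uniform. From level $H-1$, every action leads to $\top$ if $x=x^*$ and to $\bot$ otherwise. The family is indexed by the leaf $x^*\in\mathbb Z_A^{H-1}$.

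**Hardness.** We have $J(\pi)=\gamma^H\Pr_\pi(\text{reach }x^*)$. Since $z$ is observed, $J^*=\gamma^H\ge1/4$. A $1/16$-optimal policy must therefore reach $x^*$ with probability at least $3/4$. The law of the leaf under a policy does not depend on $x^*$, so each policy is $1/16$-optimal for at most one $x^*$.

Draw $x^*$ uniformly. Couple an algorithm that uses $E$ episodes with its run on the MDP in which every leaf leads to $\bot$. The latter run is independent of $x^*$, and the two runs agree unless it visits $x^*$. The success probability is thus at most $(E+1)/A^{H-1}$, so the family is hard.

**Completeness.** Let $\mathcal U$ consist of the functions $u$ for which each level $h$ has a constant $c_h$ with
$$\sum_{s\in\text{level }h}|u(s)-c_h|\le A.\tag{B.1}$$
This class is symmetric. Clipping is $1$-Lipschitz, so the heads are exactly the members of $\mathcal U$ with values in $[0,1]$. For heads, we may take $c_h\in[0,1]$.

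Let $V=\max_bg_b$ for $A$ heads with constants $c_{b,h}$, and put $c_h=\max_bc_{b,h}$. Since $|V-c_h|\le\sum_b|g_b-c_{b,h}|$, the sum of $|V-c_h|$ over level $h$ is at most $A^2$.

Fix an action $a$ and a level $h<H-1$. The map $(x,z)\mapsto x'$ is a bijection from level $h$ to $\mathbb Z_A^{h+1}$. Hence
$$\sum_{s\in\text{level }h}|\mathbb P_aV(s)-c_{h+1}|\le\frac1A\sum_{s'\in\text{level }h+1}|V(s')-c_{h+1}|\le A .$$
On level $H-1$, the function $\mathbb P_aV$ equals $V(\bot)$ except at the $A$ states $(x^*,z)$, so (B.1) holds there too. On every level, $\mathbb T_aV=\gamma\mathbb P_aV$. Thus $\mathbb T_aV\in\mathcal G$, which is Assumption 4.1 with $\zeta=0$.

**Entropy.** Given a head $g$, round $g(\top)$, $g(\bot)$, and each $c_h$ to the nearest multiple of $\alpha/2$. On level $h$, round $g-c_h$ toward zero to multiples of $\alpha/4$. By (B.1), the result is $\alpha/4$ times a sum of at most $4A/\alpha$ signed coordinate vectors. There are at most $(2A^H+1)^{4A/\alpha}$ such sums per level. Two heads with the same rounding are within $\alpha$ of each other. This proves (i).

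For (ii), add to (B.1) the requirement that $u\ne c_h$ on at most $A/\zeta$ states of each level. The resulting class is symmetric and closed under clipping, and its heads belong to $\mathcal G$. Every $g\in\mathcal G$ is within $\zeta$ of such a head: reset to $c_h$ each value that is within $\zeta$ of $c_h$. Hence Assumption 4.1 holds with error $\zeta$. Listing the constants, the exceptional states, and their rounded values gives (3.4) with the stated $p$. ∎

### B.5 Proof of Theorem 4.7(ii)

Use the family of §B.4 without the coordinate $z$, so that action $a$ appends the symbol $a$. The hardness argument is unchanged.

Let $\mathcal U$ consist of the functions that, on each level $h$, are constant outside at most $k^{H-1-h}$ exceptional states. This class is symmetric and closed under clipping. Listing the constants and exceptions gives (3.4) with $p=O(k^{H-1}H^2\log A)$.

A maximum $V$ of $k$ heads has at most $k^{H-1-h}$ exceptions on level $h+1$. Appending $a$ is injective, so $\mathbb T_aV$ has at most that many on level $h$. On level $H-1$, its only possible exception is $x^*$. This proves Assumption 4.6 with $\zeta=0$.

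Let $\mathcal F$ consist of the critics whose heads are, on each level, all constant outside one common state. For such a critic, $\max_bQ(\cdot,b)$ has at most one exception per level. The heads of $\mathbb TQ$ are then constant outside the parents of these exceptions and $x^*$. Hence $\mathbb TQ\in\mathcal F$. ∎

## C Proofs of Lemmas

### C.1 Proof of (5.1) and (5.2)

Fix a state and let $e=(g-g')_+$. For $c\in(0,1)$, the tent is positive exactly when $g'<c<g$. On this interval, $u\ge g$ and $u'\le g'$, so the tent is at least $\min\{g-c,\ c-g'\}$. This function integrates to $e^2/4$ over the interval.

On the same interval, the tent is at most $e$. Indeed, it is at most $g-c$ if $u\le1$, and at most $c-g'$ if $u'\ge0$. In the remaining case, $e=1$. This proves (5.1).

Identity (5.2) follows from $1-[x]=[1-x]$ and the monotonicity of clipping. ∎

### C.2 Proof of Lemma 5.1

Pad the list with zero tents to length $k^{j-1}$. We use induction on $j$.

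For $j=1$, let $\mathbf a=(a)$ and let $\Lambda$ be the single tent. By (5.2) and symmetry, $1-\Lambda$ is a maximum of two heads. Since $k\ge2$, Assumption 4.6 shows that $\mathbb T_a(1-\Lambda)$ is within $\zeta$ of $\mathcal G$. As $\mathcal G$ is closed under $g\mapsto1-g$, the same holds for
$$1-\mathbb T_a(1-\Lambda)=(1-\mathbb T_a1)+\gamma\mathbb P_a\Lambda .$$
Take $o_{\mathbf a}=1-\mathbb T_a1$ and $U=\gamma\mathbb P_a\Lambda$.

For $j\ge2$, write $\mathbf a=(a,\mathbf a')$ and split the list into $k$ groups of size $k^{j-2}$. Apply the induction hypothesis to each group with the sequence $\mathbf a'$. This gives functions $U_1,\dots,U_k$ and heads $g_1,\dots,g_k$ with
$$\|o_{\mathbf a'}+U_b-g_b\|_\infty\le(j-1)\zeta .$$
Define $o_{\mathbf a}=\mathbb T_ao_{\mathbf a'}$ and $U=\gamma\mathbb P_a\max_bU_b$. All groups have the same offset, so
$$o_{\mathbf a}+U=\mathbb T_a\max_b(o_{\mathbf a'}+U_b).$$
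This function differs from $\mathbb T_a\max_bg_b$ by at most $(j-1)\zeta$. By Assumption 4.6, it is within $j\zeta$ of $\mathcal G$.

Finally, the $U_b$ are nonnegative, so for every $i$,
$$\mathbb R_{\mathbf a'}\Lambda_i\le\max_bU_b\le\sum_bU_b\le\sum_{i'}\mathbb R_{\mathbf a'}\Lambda_{i'} .$$
Applying the positive operator $\gamma\mathbb P_a$ gives the bounds on $U$. ∎

If Assumption 4.6 is stated with the minimum, the same functions $U$ work with different offsets. In the base case, use $\mathbb T_a\Lambda$, since $\Lambda=\min\{[u-c],[c-u']\}$. In the induction step, use $1-\mathbb T_a\min_b(1-o_{\mathbf a'}-U_b)$. No other proof uses Assumption 4.6 directly.

### C.3 Proof of Lemma 5.2

Suppose that such states and tents exist. For each $S\subseteq\{1,\dots,n\}$, apply Lemma 5.1 to $(\Lambda_i)_{i\in S}$. This gives a function $U_S$ and a head $g_S$ with
$$\|o_{\mathbf a}+U_S-g_S\|_\infty\le\ell\zeta\le\alpha .$$
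If $i\in S\setminus S'$, then $U_S(s_i)\ge\theta$ and $U_{S'}(s_i)\le\theta/2$. Thus any two distinct sets satisfy
$$\|g_S-g_{S'}\|_\infty\ge\theta/2-2\alpha\ge3\alpha .$$
No point of an $\alpha$-net covers two of these $2^n$ heads. Hence $\mathrm{Ent}(\alpha)\ge n=k^{\ell-1}$, contradicting (3.1). ∎

### C.4 Proof of Lemma 5.3

With the supremum taken over the given countable set, define
$$w(s)=\max_{\mathbf a\in\mathcal A^\ell}\ \sup_\Lambda\ \frac{(\mathbb R_{\mathbf a}\Lambda(s)-10\alpha)_+}{\nu(\mathbb R_{\mathbf a}\Lambda)},$$
where $0/0=0$ and $x/0=\infty$ for $x>0$. This function is measurable and satisfies (5.3).

Fix $\mathbf a$ and $y>0$, and let $n=k^{\ell-1}$. Let $E$ be the set of states $s$ at which some tent in the set satisfies
$$\mathbb R_{\mathbf a}\Lambda(s)>y\,\nu(\mathbb R_{\mathbf a}\Lambda)+10\alpha .$$
For $s\in E$, let $\Lambda_s$ be the first such tent in a fixed enumeration. We claim that $\nu(E)\le16nL/y$.

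Suppose not. The values $\mathbb R_{\mathbf a}\Lambda_s(s)$ lie in $(10\alpha,1]$, which is covered by at most $L$ intervals $(\theta,2\theta]$ with $\theta\ge10\alpha$. For one of them, the set
$$E'=\{s\in E:\ \theta<\mathbb R_{\mathbf a}\Lambda_s(s)\le2\theta\}$$
has $\nu(E')>16n/y$. Every $s\in E'$ satisfies $\nu(\mathbb R_{\mathbf a}\Lambda_s)\le2\theta/y$.

Draw $s_1,\dots,s_{2n}$ independently from $\nu$ conditioned on $E'$. Conditioning on $s_j$ in each term gives, for every $i$,
$$\mathbb E\sum_{j\ne i}\mathbb R_{\mathbf a}\Lambda_{s_j}(s_i)\le2n\cdot\frac{2\theta}{y\,\nu(E')}<\frac\theta4 .$$
By Markov's inequality, each of these sums is at most $\theta/2$ with probability at least $1/2$. Some realization therefore has $n$ indices with this property. The corresponding states and tents contradict Lemma 5.2, which proves the claim.

A union bound over $\mathbf a$, together with $n\le A^{\ell-1}$, gives $\nu(w>y)\le M/y$ for $M=16LA^{2\ell-1}$. Therefore
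$$\nu(\sqrt w)\le\int_0^\infty\min\{1,M/z^2\}\,dz=2\sqrt M=8\sqrt{LA^{2\ell-1}} .\qquad∎$$

### C.5 Proof of Lemma 5.4

Let $\nu$ be the average of $\nu_{\pi_i}$ over $i\in\mathcal I$. Let $\mu'$ be the law of the state reached by $\ell$ uniform actions from $\nu$, paired with a uniform action. Let $\mu^{(t)}$ be the law of $(s_t,a_t)$ under the uniform policy. Then
$$\mu=\frac12\mu'+\frac1{2\ell}\sum_{t<\ell}\mu^{(t)}.$$

Fix $i\in\mathcal I'$ and put $h_i=\sum_ae_i(\cdot,a)^2$. Under any policy, the conditional expectation of $h_i(s_{t+\ell})$ given the history up to $s_t$ is at most $\sum_{\mathbf a\in\mathcal A^\ell}\mathbb P_{a_1}\cdots\mathbb P_{a_\ell}h_i(s_t)$. This holds because $h_i\ge0$ and each action probability is at most one. By Jensen's inequality and $\gamma^\ell\le\gamma^{\ell/2}$,
$$\varrho_{\pi_i}(e_i)\le\sum_{t<\ell}\mathbb E_{\pi_i}e_i(s_t,a_t)+\nu_{\pi_i}\Bigg(\sqrt{\sum_{\mathbf a\in\mathcal A^\ell}\mathbb R_{\mathbf a}h_i}\Bigg).\tag{C.1}$$

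**Upper Bound of the First Term.** The law of $(s_t,a_t)$ under $\pi_i$ is at most $A^{t+1}\mu^{(t)}$. Two applications of the Cauchy–Schwarz inequality give
$$\sum_{t<\ell}\mathbb E_{\pi_i}e_i(s_t,a_t)\le\sum_{t<\ell}\sqrt{A^{t+1}\mu^{(t)}(e_i^2)}\le\sqrt{2A^\ell}\cdot\sqrt{2\ell}\cdot5\eta\le10\eta A^\ell ,$$
where the last step uses $\ell\le A^\ell$.

**Upper Bound of the Second Term.** Choose a representative in $\mathcal U$ for each of the finitely many heads in the lemma. Apply Lemma 5.3 to $\nu$ and the tents formed from these representatives with rational $c$. Tents are $1$-Lipschitz in $c$, so (5.3) extends to all $c\in(0,1)$.

Integrating (5.3) over $c$ and using both sides of (5.1), we obtain
$$\mathbb R_{\mathbf a}\big(e_i(\cdot,a)^2\big)(s)\le4w(s)\,\nu\Big(\mathbb R_{\mathbf a}\big(e_i(\cdot,a)^2\big)\Big)+40\alpha$$
whenever $w(s)<\infty$. This covers $\nu$-almost every state, and hence $\nu_{\pi_i}$-almost every state. Moreover,
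$$\sum_{\mathbf a}\nu(\mathbb R_{\mathbf a}h_i)=\gamma^\ell A^{\ell+1}\mu'(e_i^2)\le2A^{\ell+1}(5\eta)^2 .$$
Summing the previous inequality over $\mathbf a$ and $a$, and using $40\alpha A^{\ell+1}=\varepsilon^2/(16H^2)$, gives
$$\sqrt{\sum_{\mathbf a}\mathbb R_{\mathbf a}h_i(s)}\le5\eta\sqrt{8A^{\ell+1}w(s)}+\frac{\varepsilon}{4H}.$$

The right-hand side does not depend on $i$. Since $|\mathcal I'|\ge|\mathcal I|/2$, the average of $\nu_{\pi_i}$ over $\mathcal I'$ is at most $2\nu$. By Lemma 5.3, the second term of (C.1), averaged over $\mathcal I'$, is therefore at most
$$5\eta\sqrt{8A^{\ell+1}}\cdot16\sqrt{LA^{2\ell-1}}+\frac{\varepsilon}{4H}\le227\,\eta\sqrt{LA^{3\ell}}+\frac{\varepsilon}{4H}.$$
Adding the first term and using (3.2), the total is at most $(237/500+1/4)\,\varepsilon/H\le0.73\,\varepsilon/H$. ∎

### C.6 Proof of Lemma 5.5

By the choice of $Q^\circ$, inequality (5.4), and contraction,
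$$\|Q^\circ-Q^*\|_\infty\le\|(Q^\circ)^+-Q^*\|_\infty\le\frac{\eta}{2H}+\gamma\|Q^\circ-Q^*\|_\infty .$$
Hence $\|Q^\circ-Q^*\|_\infty\le\eta/2$, and so $\|Q^\circ-\mathbb TQ^\circ\|_\infty\le\eta$.

By Hoeffding's inequality and a union bound, (i) fails with probability at most $\delta/(K+1)$.

Now condition on the history before an iteration. Its probing distribution $\mu$ is then fixed, and its records are independent. For $Q,Q'\in\mathcal F_0$ and one record, define
$$Y=(1-\gamma)r+\gamma\max_bQ(s',b),\qquad Z=(Q'(s,a)-Y)^2-\big((\mathbb TQ)(s,a)-Y\big)^2 .$$
Since $\mathbb E(Y\mid s,a)=(\mathbb TQ)(s,a)$, we have $\mathbb EZ=\|Q'-\mathbb TQ\|_\mu^2$. Also $|Z|\le1$ and $\mathbb EZ^2\le4\,\mathbb EZ$.

Let $\widehat Z(Q',Q)$ be the sample mean of $Z$. By Bernstein's inequality, with probability at least $1-\delta/(K+1)$, all pairs satisfy
$$|\widehat Z(Q',Q)-\mathbb EZ|\le\sqrt{\frac{8\iota\,\mathbb EZ}{N}}+\frac{4\iota}{3N}\le\frac12\|Q'-\mathbb TQ\|_\mu^2+\eta^2 .\tag{C.2}$$
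There are at most $K$ iterations. Thus, with probability at least $1-\delta$, statement (i) holds and (C.2) holds in every iteration.

The statistic in (3.3) equals $\widehat Z(Q,Q)-\min_{Q'}\widehat Z(Q',Q)$. By (C.2), it is at most $\frac32\|Q-\mathbb TQ\|_\mu^2+2\eta^2$. For $Q=Q^\circ$, this is less than $4\eta^2$, which proves (ii).

Taking $Q'=Q^+$ and using (5.4) and (C.2), the statistic is also at least
$$\tfrac12\|Q-\mathbb TQ\|_\mu^2-\tfrac38\eta^2-2\eta^2 .$$
Every surviving critic therefore satisfies $\|Q-\mathbb TQ\|_\mu^2\le13\eta^2$. By (5.4), $\|Q-Q^+\|_\mu\le(\sqrt{13}+1/2)\eta\le5\eta$, which proves (iii). ∎
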